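# Approximate Faithful Embedding of Every VC Class in Dimension About $(2/\epsilon)^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study embeddings of a boolean concept class in half-spaces that approximately preserve the labels, the distances between hypotheses, and the distances between inputs. Errors are averaged over given distributions on inputs and hypotheses.

Our main result is that every class of VC dimension $d$ has such an embedding with label error at most $\epsilon$, in any dimension $M\ge 10(d+1)^2(2/\epsilon)^{d+1}$. Both metrics are preserved to within $10/\sqrt M$ in root mean square. The "informativeness" assumption of Tishby and Troyansky is not needed.

The constant $2$ is optimal. For fixed $\epsilon<1/8$ and metric distortion tending to zero, the worst-case dimension grows exponentially in $d$, with base between $2/\epsilon-2$ and $2/\epsilon$. The lower bound holds even for classes that satisfy their variance condition on all subsets of measure $O(\epsilon)$ or more.

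## 1 Introduction

A basic way to learn a concept class is to represent its inputs as vectors and its hypotheses as half-spaces. Exact representations can be very large. Ben-David, Eiron and Simon [2] and Alon, Moran and Yehudayoff [1] showed that their dimension is not bounded by any function of the VC dimension. The same holds for approximate representations in which one fixed embedding must serve all input distributions [3].

Tishby and Troyansky [11] fixed distributions on inputs and on hypotheses. They asked for an embedding that reproduces most labels and is *faithful*, meaning that it nearly preserves the disagreement metrics on both spaces. Their main theorem asserts that a Hebb rule achieves this in polynomial dimension for "informative" classes. These have comparable direct and dual VC dimensions, and the variance of their distances is bounded below.

For a general class of VC dimension $d$, the known bounds come from covering. Kamath, Montasser and Srebro [7] use Haussler's packing theorem [5], which gives label error $\epsilon$ in dimension $e(d+1)(2e/\epsilon)^d$. For error averaged over hypotheses, the one-inclusion predictor [6] and Sauer's lemma give $(e/\epsilon)^d$. These constructions control distances only through the triangle inequality, so metric accuracy $\gamma$ costs dimension $(C/\gamma)^d$. Karchmer and Malach [8] state a bound in terms of a different parameter, the statistical query dimension, which can be $2^d$.

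In this work we lower the base to $2/\epsilon$ and show that the constant $2$ is optimal for faithful embedding. We also show that metric accuracy $\gamma$ requires only the additional condition $M\ge100/\gamma^2$.

In section 3 we show how to round a spectral approximation of the labels to a faithful embedding.

Section 4 contains the main theorem and the lower bound. The central step is an inequality for the operator norm of a real matrix that is correlated with a class of small VC dimension.

In section 5 we return to the random representation of [11]. With least-squares weights in place of Hebb weights, it reproduces the labels of every VC class at the same exponential rate. We also examine informativeness. Taken literally, the condition is never satisfied, and when it is confined to large subsets, the polynomial bound of [11] fails.

Several of our tools have precedents. Approximation by a bounded function of low complexity with a pseudorandom residual goes back to Frieze and Kannan [4] and to Trevisan, Tulsiani and Vadhan [12]. We obtain it from trace-norm regularization [10] with the modified Huber loss [15]. Our norm inequality is a quantitative relative of the theorem of Lovász and Szegedy [9] that limits of graphs of bounded VC dimension are $0$–$1$ valued. The lower bound combines sparse random matrices with Warren's theorem, as in [1, 2], and adds an argument showing that faithfulness doubles the unavoidable error.

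## 2 Preliminaries

**Definition 1 (Learning class)** A class consists of probability spaces $(\mathcal X,\mathcal D)$ of inputs and $(\mathcal H,\mathcal P)$ of hypotheses, with a jointly measurable label matrix $A(h,x)=h(x)\in\{\pm1\}$. Random inputs and hypotheses are drawn independently. We write $\dim_{VC}\mathcal H$ for the VC dimension of the rows of $A$, and $\dim_{VC}\mathcal X$ for that of its columns (the dual dimension).

**Definition 2 (Metric structure)** For any sign matrix $B$ on $\mathcal H\times\mathcal X$, let
$$\operatorname{dist}_B(h,h')=\Pr_x[B(h,x)\ne B(h',x)],\qquad \operatorname{dist}_B(x,x')=\Pr_h[B(h,x)\ne B(h,x')].$$

**Definition 3 (Norms)** In a finite class we discard points of measure zero and regard a real matrix $R$ as an operator from $L_2(\mathcal D)$ to $L_2(\mathcal P)$, given by $(Rf)(h)=\mathbb E_xR(h,x)f(x)$. We write $\|R\|$ for its operator norm, $\|R\|_*$ for the sum of its singular values, and $\|R\|_2=(\mathbb ER^2)^{1/2}$ for its Hilbert–Schmidt norm. Products inside expectations are pointwise. The map $\operatorname{clip}$ truncates each entry to $[-1,1]$.

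We use three known results.

**Theorem 1 (Haussler [5])** *If $\dim_{VC}\mathcal H\le d$ and $0<\xi\le1$, then any set of hypotheses at pairwise distances greater than $\xi$ has at most $e(d+1)(2e/\xi)^d$ members. In particular, $\mathcal H$ has a finite $\xi$-net.*

**Theorem 2 (Warren [13])** *For $m\ge\ell$, a list of $m$ real polynomials of degree at most $2$ in $\ell$ variables takes at most $(8em/\ell)^\ell$ sign patterns with no zero entry.*

**Theorem 3 (Watson [14])** *Let $L=\sum_i s_i\,u_i\otimes v_i$ be a singular value decomposition with all $s_i>0$. The subgradients of $\|\cdot\|_*$ at $L$ are the matrices $\sum_i u_i\otimes v_i+W$ with $\|W\|\le1$, and $Wv_i=0$, $W^*u_i=0$ for all $i$.*

## 3 From spectral approximation to approximate embedding

**Definition 4 (Label error and distortion)** An embedding by half-spaces in $\mathbb R^M$ is a pair of measurable maps $u:\mathcal H\to\mathbb R^M$ and $v:\mathcal X\to\mathbb R^M$. Its labels are $B(h,x)=\operatorname{sgn}\langle u(h),v(x)\rangle$, where $\operatorname{sgn}0=1$. Its label error and its distortion on $\mathcal H$ are
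$$\operatorname{err}=\Pr_{h,x}[B\neq A],\qquad \operatorname{dis}_{\mathcal H}=\Big(\mathbb E_{h,h'}\big(\operatorname{dist}_B(h,h')-\operatorname{dist}_A(h,h')\big)^2\Big)^{1/2}.$$
The distortion $\operatorname{dis}_{\mathcal X}$ is defined in the same way.

Following [11], an embedding is *$(\gamma,\delta)$-faithful* if, in each space, the distance of a random pair changes by more than $\gamma$ with probability less than $\delta$. By Markov's inequality, this holds when both squared distortions are below $\gamma^2\delta$.

Taking the sign of a real approximation of $A$ can change distances by an amount comparable to the label error. Unbiased random rounding avoids this. We round with thresholds that are constant on blocks, which adds little to the rank.

**Proposition 4 (Rounding)** *In a finite class, let $L$ have rank at most $n$, and put $\psi=\operatorname{clip}L$ and $R=A-\psi$. If $\|R\|^2\le1/n$, then there is an embedding in $\mathbb R^{4n}$ with*
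$$\operatorname{err}\le\tfrac12\mathbb E[RA]+\frac2n,\qquad \operatorname{dis}_{\mathcal H}^2,\ \operatorname{dis}_{\mathcal X}^2\le\frac{18}n .$$

**Proof:** Call a row or column heavy if its measure exceeds $1/n$, and light otherwise. Replace $L$ by $A$ on all heavy rows and columns, and redefine $\psi$ and $R$ accordingly. The rank of $L$ is now at most $3n$. The change sets some rows and columns of $R$ to zero, so $\|R\|$ does not increase. Neither does $\mathbb E[RA]$, since $RA=1-A\psi\ge0$ pointwise.

Greedily partition the light rows into at most $n$ groups of measure at most $2/n$, and do the same for the light columns. Give each block formed by a row group and a column group an independent threshold, uniform in $[-1,1]$. Let $\tau$ be the matrix of these thresholds, with zeros on heavy rows and columns.

Then $L-\tau$ has rank at most $4n$, so $B=\operatorname{sgn}(L-\tau)$ comes from an embedding in $\mathbb R^{4n}$. Each entry of $B$ has mean $\psi(h,x)$.

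*Labels.* The label error has mean $\frac12\mathbb E[RA]$. It is a sum of independent block contributions, each between $0$ and the measure of its block, which is at most $4/n^2$. Its variance is therefore at most $1/n^2$. So it exceeds its mean by more than $2/n$ with probability at most $1/4$.

*Distances.* For a matrix $F$, put $K_F(h,h')=\mathbb E_xF(h,x)F(h',x)$. A random pair $h,h'$ lies in a common group with probability at most $2/n$, and always $|K_B-K_\psi|\le2$.

For any other pair, $K_B(h,h')$ has mean $K_\psi(h,h')$. Different column groups contribute independently, each at most its own measure in absolute value, so the variance is at most $2/n$.

Hence $\|K_B-K_\psi\|_2^2$ has mean at most $10/n$, and it exceeds $40/n$ with probability at most $1/4$. The same holds for the transposed matrices. Fix thresholds for which none of the three bad events occurs.

As operators, $K_A-K_\psi=RA^*+\psi R^*$. Thus $\|K_A-K_\psi\|_2\le2\|R\|\le2/\sqrt n$. Since $\operatorname{dist}_F=(1-K_F)/2$ for sign matrices,
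$$\operatorname{dis}_{\mathcal H}=\tfrac12\|K_B-K_A\|_2\le\frac{\sqrt{40}+2}{2\sqrt n}\le\sqrt{18/n}.$$
The bound for $\mathcal X$ is symmetric. $\square$

## 4 Faithful representation of every VC class

The following version of the variance condition of [11] appears only in the lower bound.

**Definition 5 (Metric variance at scale $\alpha$)** A class has metric variance $\sigma$ at scale $\alpha$ if the following holds whenever $\mathcal P$ and $\mathcal D$ are conditioned on sets $\mathcal H_0$ and $\mathcal X_0$ of measure at least $\alpha$. For every $h\in\mathcal H_0$ and $x\in\mathcal X_0$,
$$\operatorname{Var}_{h'}\operatorname{dist}_A(h,h')\ge\sigma,\qquad \operatorname{Var}_{x'}\operatorname{dist}_A(x,x')\ge\sigma .$$

We can now state the main result and its converse.

**Theorem 5 (Universal faithful embedding)** *Let $d\ge1$ be an integer and $0<\epsilon\le1/2$. Suppose that $\min\{\dim_{VC}\mathcal H,\dim_{VC}\mathcal X\}\le d$. For all $\mathcal P$, $\mathcal D$ and every integer*
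$$M\ \ge\ 10\,(d+1)^2\Big(\frac2\epsilon\Big)^{d+1}, \tag{1}$$
*there is an embedding by half-spaces in $\mathbb R^M$ such that:*

1. *Both distortions are at most $10/\sqrt M$. In particular, the embedding is $(\gamma,\delta)$-faithful whenever $M>100/(\gamma^2\delta)$.*
2. *The label error is at most $\epsilon$.*

**Theorem 6 (Lower bound)** *There are absolute constants $c>0$ and $d_0$ such that, for all integers $d\ge d_0$ and all $0<\epsilon\le1/8$, some finite class with uniform measures has the following properties.*

1. *Both VC dimensions lie between $d/2$ and $d$.*
2. *It has metric variance $\epsilon^4/(64d^2)$ at scale $4\epsilon$.*
3. *Every embedding in dimension $M\le c\,d^{-3}(2/\epsilon-2)^{d-6}$ satisfies*
$$\operatorname{err}+\tfrac12\operatorname{dis}_{\mathcal H}>\epsilon\qquad\text{and}\qquad\operatorname{err}>\epsilon/3 .$$

**Remark 1.** Let $M^*(d,\epsilon)$ be the least dimension in which every class with both VC dimensions at most $d$ embeds with label error at most $\epsilon$ and distortions at most $1/d$. Fix $\epsilon<1/8$. Theorem 5, together with Theorem 6 applied to $\epsilon+1/(2d)$, gives
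$$\frac2\epsilon-2\ \le\ \liminf_{d\to\infty}M^*(d,\epsilon)^{1/d}\ \le\ \limsup_{d\to\infty}M^*(d,\epsilon)^{1/d}\ \le\ \frac2\epsilon . \tag{2}$$
The lower bound is the same for any distortion tending to zero. In particular, the constant $2$ in (1) cannot be replaced by a smaller one.

**Remark 2.** For fixed $\epsilon$ and large $d$, the bound (1) is exponentially smaller than the covering bounds in section 1. For fixed $d$ and $\epsilon\to0$, those bounds have the better exponent, $d$ rather than $d+1$.

**Remark 3.** For a finite class, Theorem 5 holds for every prior. The minimax theorem then gives a random embedding whose expected error is at most $\epsilon$ for each individual hypothesis. So (1) also bounds the distribution-dependent probabilistic dimension complexity of [7].

**Notation:** From here on, $k=d+1$.

To prove Theorem 5, we first show that a matrix of small operator norm cannot be well correlated with the labels. Otherwise it would give nearly equal nonzero weights to all $2^k$ label patterns on some $k$ inputs, although one pattern is missing. We then use a convex program to find a clipped low-rank approximation whose residual has small operator norm. The correlation of this residual with the labels is twice the expected rounding error.

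The two steps are the following lemmas. Both concern a finite class with $\dim_{VC}\mathcal H\le d$.

**Lemma 7 (Norm inequality)** *Let $R$ be a real matrix, and put $\rho(h)=\mathbb E_xR(h,x)A(h,x)$. Suppose that $\mathbb E_xR(h,x)^2\le\rho(h)$ for every $h$. Then for every $r>0$,*
$$\Pr_h[\rho(h)\ge r]\le\frac{k^24^d\,\|R\|^2}{r^{k+1}}, \tag{3}$$
*and consequently*
$$(\mathbb E\rho)^{k+1}\le k^24^k\,\|R\|^2. \tag{4}$$

**Lemma 8 (Low-rank approximation)** *Let $n\ge1$ be an integer and $r=4(k^2/n)^{1/k}$. There is a matrix $L$ of rank at most $n$ such that $R=A-\operatorname{clip}L$ satisfies*
$$\mathbb E[RA]\le r,\qquad\|R\|^2\le r/n.$$

**Proof of Lemma 7:** Let $\pi=\Pr[\rho\ge r]$. Form $S$ from $R$ by multiplying row $h$ by $r/\rho(h)$ if $\rho(h)\ge r$, and by zero otherwise. Then $\|S\|\le\|R\|$. The nonzero rows have total measure $\pi$, and each satisfies
$$\mathbb E_x[SA]=r,\qquad\mathbb E_xS^2\le r.$$

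For $b\in\{\pm1\}$, define pointwise $a_b=SA\,\mathbf 1[A=b]$. Then
$$a_++a_-=SA,\qquad a_+-a_-=S,\qquad a_+^2+a_-^2=S^2. \tag{5}$$
Draw independent inputs $x_1,\dots,x_k$. For $y\in\{\pm1\}^k$, put
$$Q(y)=\mathbb E_h\prod_{i=1}^k a_{y_i}(h,x_i).$$
The first identity in (5) gives
$$\mathbb E_{x_1,\dots,x_k}\sum_yQ(y)=\mathbb E_h\big(\mathbb E_x[SA]\big)^k=\pi r^k. \tag{6}$$

Let $\Delta_j$ be the largest change in $Q$ caused by flipping coordinate $j$ of its argument. For a pattern $z$ on the other $d$ coordinates, let
$$f_z(h)=\prod_{i\ne j}a_{z_i}(h,x_i).$$
This function does not depend on $x_j$. The second identity in (5) gives
$$\Delta_j^2\le\sum_z\big(\mathbb E_hf_z(h)S(h,x_j)\big)^2 .$$
Averaging over $x_j$ and using the third identity,
$$\mathbb E_{x_j}\Delta_j^2\le\|S\|^2\sum_z\mathbb E_hf_z^2=\|S\|^2\,\mathbb E_h\prod_{i\neq j}S(h,x_i)^2 .$$
Averaging over the other inputs as well, we obtain
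$$\mathbb E\Delta_j\le\|R\|\sqrt{\pi r^d}. \tag{7}$$

Since $k>d$, for every choice of the inputs some pattern $y^*$ is realized by no hypothesis. For this pattern, $Q(y^*)=0$. Passing from $y^*$ to $y$ one coordinate at a time shows that
$$|Q(y)|\le\sum_{j:\,y_j\neq y_j^*}\Delta_j.$$
Hence $\sum_yQ(y)\le2^d\sum_j\Delta_j$. By (6) and (7),
$$\pi r^k\le k\,2^d\,\|R\|\sqrt{\pi r^d},$$
which rearranges to (3).

For (4), define $r_0$ by $r_0^{k+1}=k^24^d\|R\|^2$. Then
$$\mathbb E\rho\le r_0+\int_{r_0}^\infty(r_0/r)^{k+1}\,dr=(1+1/k)\,r_0,$$
and $(1+1/k)^{k+1}\le4$. $\square$

**Proof of Lemma 8:** Put $\lambda=\sqrt{r/n}$. Let $\Phi(t)=t^2/2$ for $|t|\le1$, and $\Phi(t)=|t|-1/2$ otherwise, so that $\Phi'=\operatorname{clip}$. Let $L$ minimize the convex function
$$\mathbb E[\Phi(L)-AL]+\lambda\|L\|_* .$$
A minimizer exists because the first term is at least $-1/2$ and the second is a norm. Put $\psi=\operatorname{clip}L$ and $R=A-\psi$.

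At the minimum, $R/\lambda$ is a subgradient of $\|\cdot\|_*$ at $L$. In the notation of Theorem 3, this gives
$$\|R\|\le\lambda,\qquad\lambda^2\operatorname{rank}L\le\|R\|_2^2, \tag{8}$$
and, for every $h$,
$$\mathbb E_xR(h,x)L(h,x)=\lambda\sum_is_iu_i(h)^2\ge0 .$$

We also have $R(\psi-L)\ge0$ pointwise. Both factors are nonpositive where $L>1$, both are nonnegative where $L<-1$, and the second vanishes elsewhere. Therefore $\mathbb E_x[R\psi]\ge0$ in every row, and
$$\mathbb E_xR^2=\mathbb E_x[RA]-\mathbb E_x[R\psi]\le\mathbb E_x[RA].$$

So Lemma 7 applies, and (4) yields
$$(\mathbb E[RA])^{k+1}\le k^24^k\,r/n=r^{k+1}.$$
Thus $\|R\|_2^2\le\mathbb E[RA]\le r$. By (8), the rank of $L$ is at most $r/\lambda^2=n$. $\square$

**Proof of Theorem 5:** The statement is invariant under transposition, so assume that $\dim_{VC}\mathcal H\le d$.

Suppose first that the class is finite, and let $n=\lfloor M/4\rfloor$. Then $n\ge M/5\ge2k^2(2/\epsilon)^k$, so the number $r$ in Lemma 8 satisfies $r\le2\epsilon\,2^{-1/k}\le1$. Proposition 4 therefore applies to the matrix $L$ of that lemma. It gives squared distortions at most $18/n\le90/M$, and
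$$\operatorname{err}\le\epsilon\,2^{-1/k}+\frac{(\epsilon/2)^k}{k^2}\le\epsilon\Big(1-\frac1{2k}+\frac1{2k^2}\Big)<\epsilon .$$

For a general class, take a finite $\xi$-net from Theorem 1. Replace each hypothesis by the first net point within distance $\xi$, and identify inputs that have the same labels on the net. With the induced measures, this is a finite class of VC dimension at most $d$. Embed it as above, and pull the embedding back.

The replacement changes the labels on a set of measure at most $\xi$. It changes each metric by at most $2\xi$ in mean, hence by at most $\sqrt{2\xi}$ in root mean square. For small enough $\xi$, the slack in the finite case absorbs both changes. $\square$

**Proof of Theorem 6:** Put $\zeta=\epsilon/d$ and $w=2/\epsilon-2$. Define $p<1/2$ by
$$2p(1-p)=\epsilon+7\zeta.$$
For $d\ge70$ we have $\epsilon/2\le p\le0.6\epsilon$ and $1/p\ge w/(1+7/d)$. Set
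$$N=\lfloor p^{-(d-3)}\rfloor,\qquad M_1=\Big\lfloor\frac{\zeta^2N}{2\ln(4eN)}\Big\rfloor,\qquad\eta=(20/N)^{1/4}.$$
Then $N\ge e^{-7}w^{d-3}/2$, $\ln(4eN)\le2d/\epsilon$ and $w\ge1/\epsilon\ge8$. So for large $d_0$, uniformly in $\epsilon$,
$$M_1\ge c\,d^{-3}w^{d-6},\qquad\eta\le\zeta\epsilon^2/2 .$$

Let $\mathcal H=\mathcal X=\{1,\dots,N\}$. Choose independent entries $a(i,j)\in\{0,1\}$ with means
$$\mu(i,j)=p-\zeta\,\frac{i+j}{2N}\in[p-\zeta,p].$$
Put $A=2a-1$ and $Z=a-\mu$. We require four events.

(a) *Both VC dimensions are at most $d$.* If $k$ columns are shattered, there are $\binom k2$ distinct rows that equal $1$ on their respective subsets of size $k-2$. Since $N\le p^{-(k-4)}$, this has probability at most
$$N^k\big(Np^{k-2}\big)^{\binom k2}\le p^{-k(k-4)+k(k-1)}=p^{3k}.$$
The same bound holds for the transpose.

(b) *$\|Z\|\le\eta$.* The sum of the fourth powers of the singular values of $Z$ is the average of $Z(i,j)Z(i,j')Z(i',j)Z(i',j')$. Terms with $i\neq i'$ and $j\ne j'$ have mean zero, so the expectation is at most $2/N$. The event fails with probability at most $1/10$.

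(c) *Every row and column of $a$ has at most $\epsilon N$ ones.* By Hoeffding's inequality, this fails with probability at most $2N\exp(-0.32\,\epsilon^2N)$.

(d) *$\mathbb E_{i,j}[Zb]\le\zeta$ whenever $2b-1$ is the label matrix of an embedding in $\mathbb R^{M_1}$.* Apply Theorem 2 to the $N^2$ inner products, each shifted by a sufficiently small positive constant to account for zeros. There are at most $(4eN)^{2NM_1}\le\exp(\zeta^2N^2)$ such matrices $b$. By Hoeffding's inequality, each violates the bound with probability at most $\exp(-2\zeta^2N^2)$.

For large $d_0$, the failure probabilities sum to less than one. Fix a matrix for which all four events hold.

*Part 3.* Let $B=2b-1$ come from an embedding in dimension at most $M_1$, and put $\beta=\mathbb Eb$. By (b), $\mathbb Ea\ge p-2\zeta$. By (d), $\mathbb E[ab]\le p\beta+\zeta$. Hence
$$\operatorname{err}=\mathbb E[a+b-2ab]\ \ge\ p+\beta-2p\beta-4\zeta. \tag{9}$$
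In particular, $\operatorname{err}\ge p-4\zeta>\epsilon/3$.

Let $a_j$ and $b_j$ be the column averages of $a$ and $b$. By (b), $\mathbb E_j|a_j-p|\le2\zeta$. The mean distances between hypotheses therefore satisfy
$$\mathbb E\operatorname{dist}_A=\mathbb E_j\,2a_j(1-a_j)\ge2p(1-p)-4\zeta,$$
$$\mathbb E\operatorname{dist}_B=\mathbb E_j\,2b_j(1-b_j)\le2\beta(1-\beta).$$
They differ by at most $\operatorname{dis}_{\mathcal H}$, so
$$\beta(1-\beta)\ge p(1-p)-2\zeta-\tfrac12\operatorname{dis}_{\mathcal H}.$$
Since $p+\beta-2p\beta=p(1-p)+\beta(1-\beta)+(p-\beta)^2$, inequality (9) gives
$$\operatorname{err}+\tfrac12\operatorname{dis}_{\mathcal H}\ge2p(1-p)-6\zeta>\epsilon .$$

*Part 1.* The upper bounds are (a). Suppose that one dimension is below $d/2$. Since $6/\epsilon\le w^{3/2}$, Theorem 5 gives label error at most $\epsilon/3$ in dimension $O(d^2w^{3d/4+3/2})$. For large $d_0$ this is less than $M_1$, contradicting what we just proved.

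*Part 2.* Let $\mathcal H_0$ and $\mathcal X_0$ have measure at least $4\epsilon$, and fix $i\in\mathcal H_0$. Put
$$g(j)=(1-2a(i,j))\,\mathbf 1[j\in\mathcal X_0]/\mathcal D(\mathcal X_0).$$
Then $\mathbb Eg^2\le1/(4\epsilon)$, and $\mathbb Eg\ge1/2$ by (c). Up to a term independent of $i'$, the conditional distance from $i$ to $i'$ equals
$$-\frac{\zeta\,\mathbb Eg}2\cdot\frac{i'}N+(Zg)(i'). \tag{10}$$

Any $m\ge2$ distinct integers have standard deviation at least $\sqrt{(m^2-1)/12}\ge m/4$. So over $i'\in\mathcal H_0$, the first term of (10) has standard deviation at least $\zeta\epsilon/4$. By (b), the second has root mean square at most $\eta/(4\epsilon)\le\zeta\epsilon/8$.

The variance of the distance is thus at least $(\zeta\epsilon/8)^2=\epsilon^4/(64d^2)$. The argument for inputs is symmetric. $\square$

## 5 Discussion

The embedding in Theorem 5 is built from the whole class and its two distributions. We close by comparing it with the sampled embedding of [11] and noting what remains open.

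### 5.1 Relation to the Hebb rule

In [11], an input is represented by its labels under random hypotheses $h_1,\dots,h_M$. A target weights each $h_j$ by its empirical correlation with the target. If these weights are replaced by least-squares weights, and a threshold is allowed, the same representation serves every VC class. The following statement concerns labels only.

**Theorem 9 (Random representation)** *Let $\dim_{VC}\mathcal H\le d$, let $\epsilon,\delta\in(0,1)$, and let $M\ge k^3(2/\epsilon)^k/(4\delta)$. Draw $h_0,h_1,\dots,h_M$ independently from $\mathcal P$. Let $f$ be the orthogonal projection in $L_2(\mathcal D)$ of $h_0$ onto the span of $h_1,\dots,h_M$. With probability at least $1-\delta$, there is $t\in[-1,1]$ such that*
$$\Pr_x[\operatorname{sgn}(f(x)-t)\ne h_0(x)]\le\epsilon .$$

**Proof:** Fix the $n=M+1$ hypotheses. Give them the uniform prior, and identify inputs with the same labels. This is a finite class. Let $A$ be its label matrix and $G_{ij}=\mathbb E_xh_ih_j$. Let $s_i$ be the squared distance of $h_i$ from the span of the others.

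Put $s=2\epsilon$ and $\lambda=s/k$, and let $g_i$ be the $i$th diagonal entry of $(G+\lambda I)^{-1}$. Then
$$1/g_i=\min_{z:\,z_i=1}z^{\mathsf T}(G+\lambda I)z\ge s_i+\lambda .$$
Let $R=s(G+\lambda I)^{-1}A$, an ordinary matrix product. Since $\theta/(\theta+\lambda)^2\le1/(4\lambda)$ for $\theta\ge0$, we have
$$\|R\|^2\le\frac{s^2}{4\lambda n}=\frac{sk}{4n}.$$
In every row with $s_i\ge s$,
$$\mathbb E_xR^2\le s^2g_i\le\frac{s^2}{s+\lambda}\le s(1-\lambda g_i)=\mathbb E_x[RA].$$

Set the other rows of $R$ to zero, and apply (3) with $r=s/(1+1/k)$. The fraction of indices with $s_i\ge s$ is at most $k^34^d/(ns^k)\le\delta$. By exchangeability, $s_0<2\epsilon$ with probability at least $1-\delta$.

Finally, draw $t$ with density $1-|t|$ on $[-1,1]$. At distance $\theta$ from either endpoint, this density is at most $\theta$. So an input $x$ is mislabeled with probability at most $(h_0(x)-f(x))^2/2$. Some $t$ therefore has error at most $s_0/2$. $\square$

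### 5.2 On "informative" classes

The definition in [11] requires one variance bound $\sigma>0$ to hold under restriction to arbitrary measurable subsets. No class of finite VC dimension satisfies this literally. By Theorem 1, for every $\xi>0$ some ball of radius $\xi$ in $\mathcal H$ has positive measure. Within that ball, the variance of the distances is at most $\xi^2$.

A natural repair is to require the bound only on sets of measure at least $\alpha$, where $\alpha\le1/2$ is constant or inverse polynomial in $d$. Theorem 6 with $\epsilon=\alpha/4$ shows that this does not give polynomial dimension. Its class has comparable VC dimensions and inverse polynomial metric variance. Yet label error $\alpha/12$ requires dimension exponential in $d$, for the Hebb rule or any other embedding by half-spaces. We do not rule out polynomial dimension under other versions of the condition.

### 5.3 Remaining gaps

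The two bases in (2) differ by an additive $2$. Their ratio tends to one as $\epsilon\to0$, but the exact base for a fixed $\epsilon$ is not determined.

Faithfulness is essential to our proof that the constant $2$ is optimal. If only labels must be preserved, inequality (9) forces an error of about $p$ rather than $2p(1-p)$. The optimal constant for that problem lies between $1$ and $2$, and we leave it open.
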